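# SUNDAE: Which Relevance Scores Admit Sublinear Vector Set Search?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *vector set search* under a general relevance score $F=A\circ\sigma$. An inner aggregation $\sigma$ pools the similarities of one query vector with a target set, and an outer aggregation $A$ pools the results. DESSERT handles a class of these scores, but its analyzed algorithm scans all $N$ targets. We ask how accurate a search can be without a scan. We assume inner product similarity on the unit ball, Lipschitz aggregations, and a monotone $A$.

To each score we attach a geometric threshold $\Delta^\star$. For every constant $\Delta>\Delta^\star$, one algorithm, SUNDAE (**SUN**flower **D**ichotomy for **A**ggregated **E**mbeddings), finds a target within $\Delta$ of the best score. It uses polynomial preprocessing and query time $O(m_qd\log(Nmm_q)+m_q^C)$, where $m$ and $m_q$ bound the set sizes and $d$ is the dimension. The exponents depend on the score and on $\Delta$.

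For $\Delta<\Delta^\star$ we prove two lower bounds. Unconditionally, indexes keyed by a bounded number of query vectors need nearly linear candidate lists. Under the Orthogonal Vectors Hypothesis, every index with polynomial preprocessing needs nearly linear query time, provided $\sigma$ is *polyhedral*. This class includes maxima, rational quantiles, averages and their combinations.

When $A$ is the mean and $\sigma$ is symmetric, $\Delta^\star=0$ exactly when $\sigma$ is insensitive to changes in a vanishing fraction of its inputs. For the mean of medians, $\Delta^\star=4/(3\sqrt3)$.

## 1 Introduction

Late interaction models such as ColBERT [15] represent queries and documents by sets of vectors. Engels, Coleman, Lakshman and Shrivastava [7] formulated the resulting retrieval task for a whole family of scores $A\circ\sigma$. Under gap and bucket-size assumptions, their DESSERT index answers a query in time
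$$O\big(m_qd\log(Nmm_q)+m_qN\log(Nmm_q)\big).$$
The first term pays for hashing the query. The second pays for visiting every target set, and their implementation avoids it with a heuristic filter.

Whether the second term can provably be removed depends on the score. A mean of means is a single inner product, so ordinary near-neighbor search applies. A mean of maxima encodes subset queries, which are conditionally hard even to approximate [2]. Between these lie soft maxima, quantiles, top-$k$ averages and many other scores. This paper gives one algorithm for the whole family, together with one geometric obstruction that describes where the algorithm fails.

### 1.1 Problem Statement

All vectors lie in the unit ball of $\mathbb R^d$, and sets may contain repetitions. Similarity is the inner product. Padding queries and targets with separate extra coordinates turns this into cosine similarity.

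We fix an **inner aggregation** $\sigma$, consisting of one function $[-1,1]^n\to[-1,1]$ for each $n$. We also fix a nonempty family $\mathcal A$ of **outer aggregations** $A:[-1,1]^T\to[-1,1]$ of various arities $T$. Throughout the paper we assume that

- $\sigma$ and all $A\in\mathcal A$ are 1-Lipschitz in the maximum norm, and
- every $A\in\mathcal A$ is nondecreasing in each argument.

The collection has $N\ge2$ target sets of at most $m$ vectors each. A query consists of $Q=(q_1,\dots,q_T)$ with $T\le m_q$ and some $A\in\mathcal A$ of arity $T$. The score of a target $S$ is
$$F(Q,S)=A\big(f_S(q_1),\dots,f_S(q_T)\big),\qquad f_S(q)=\sigma\big((\langle q,x\rangle)_{x\in S}\big).$$

**Definition 1.** In *$(c,s)$-search*, if some target has score at least $c$, we must return a target with score greater than $s$. In *search with error $\Delta$*, we must return a target whose score is within $\Delta$ of the maximum. Each fixed query must succeed with probability at least $2/3$.

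If the best target leads all others by more than $\Delta$, search with error $\Delta$ returns it exactly. Our running times count arithmetic operations and assume that $\sigma$ and $A$ can be evaluated in polynomial time.

### 1.2 Why does the aggregation matter?

Consider query vectors $w+\lambda e_1,\dots,w+\lambda e_K$ that share a core $w$ and differ in orthonormal petals $e_u$. One target vector can correlate with only a few petals. An average over the target therefore takes nearly the same value on most of these query vectors. A maximum can take an independently chosen value on each, so a target can store $K$ bits that the query addresses one at a time.

Such storage does not always make search hard. If a few query vectors certify a high outer score, we can index their possible values in advance. The obstruction needs both parts: $\sigma$ stores arbitrarily many bits, and $A$ needs arbitrarily many of them.

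**Contributions.** We use this obstruction to define a *hard region* $\mathcal H$ of pairs $(c,s)$ for each score.

1. Outside $\mathcal H$, SUNDAE solves $(c,s)$-search on every dataset with polynomial preprocessing. It scores $O(m_q^C)$ candidates, independently of $N$, $m$ and $d$ (Theorems 1 and 2).
2. In the interior of $\mathcal H$, for $c>s$, indexes keyed by boundedly many query vectors need nearly linear lists (Theorem 3). For polyhedral $\sigma$, the Orthogonal Vectors Hypothesis rules out truly sublinear queries for all indexes with polynomial preprocessing (Theorem 4).
3. We compute the additive threshold for several families of scores. For the mean outer aggregation, we characterize the symmetric $\sigma$ whose threshold is zero (Theorem 6).

## 2 Related Work

**Vector Set Search.** DESSERT [7] is analyzed for linear $A$ and for $\sigma$ within fixed factors of the maximum. MUVERA [6] encodes the mean of maxima as one inner product, and [11, 12] prove dimension lower bounds for such encodings. Kaplan and Tenenbaum [14] design hash families for particular outer aggregations when each target is a single point. Lakshman et al. [17] compare maximum and average pooling through a distributional notion of stability. We know of no earlier approximability classification for general $A\circ\sigma$.

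**Near-Neighbor Search.** We borrow the idea of reducing dimension and tabulating all possible query vectors from [10, 16]. Tabulating entire query *sets* would take space exponential in $m_q$. Our search tree avoids this by combining the sunflower argument of Erdős and Rado [8] with recentering on caps, as in the perceptron and in data-dependent hashing [3].

**Hardness of Approximation.** Abboud, Rubinstein and Williams [2] proved hardness of gap subset queries using a protocol of Aaronson and Wigderson [1]. This already gives hardness of the mean of maxima for errors below 1. Rubinstein [20] improved the protocol with algebraic geometry codes, and Chen [5] found approximation thresholds for maximum inner product. Our Lemma 5 combines Rubinstein's protocol with a disperser, a device used similarly in [4]. The overall plan, in which a failure of one generic algorithm becomes a hardness gadget, follows Raghavendra's theorem for constraint satisfaction [19].

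## 3 Algorithm

SUNDAE has three constant parameters: an accuracy $\varepsilon$ with $1/\varepsilon\in\mathbb N$, a chain length $R$, and a key length $k\ge1$.

| Notation | Definition | Role |
|---|---|---|
| $\Gamma$ | $\varepsilon\mathbb Z\cap[-1,1]$ | Grid of inner scores |
| $\varphi_S(q)$ | $f_S(q)$ rounded down to $\Gamma$ | Rounded inner score |
| $h$ | $2R\lvert\Gamma\rvert^2$ | Anchors per target |
| $\theta$ | $1/(36R^2h)$ | Step size in a tree |
| $M$ | $2hm_q/\theta$ | Maximum pivots per node |

**Codes.** Apply a Johnson–Lindenstrauss map [13] into dimension $L=O(\varepsilon^{-2}\log(Nmm_q))$, and normalize any image of norm above 1. Round the coordinates of query vectors toward zero to multiples of $\varepsilon/(10\sqrt L)$.

With probability $0.9$, all query–target inner products change by at most $\varepsilon$, and hence so do all scores. Query vectors now belong to a fixed set $\mathcal U$ of *codes* in the unit ball. A volume bound gives $|\mathcal U|=O(1/\varepsilon)^L=(Nmm_q)^{O(1)}$. The rest of the algorithm works deterministically with the projected targets.

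**Anchors.** A *chain of type* $(a,b)\in\Gamma^2$ for $S$ is a sequence of pairs $(p_t^0,p_t^1)$ in the unit ball such that
$$\varphi_S(p_t^0)=a,\qquad \varphi_S(p_t^1)=b,\qquad |\langle p_t^0-p_t^1,\;p_r^\beta\rangle|\le 1/R\quad(r<t,\ \beta\in\{0,1\}).$$
It is an *$R$-chain* if it has $R$ pairs.

For each type, greedily grow a chain of codes until it has $R$ pairs or cannot be extended. Let $I(S)$ be the set of types that reach $R$ pairs. The vectors of all these chains, padded with zero vectors, are the *anchors* $v_1,\dots,v_h$ of $S$. Define
$$\pi_S(u)=(\langle u,v_1\rangle,\dots,\langle u,v_h\rangle),\qquad z(S)=(v_1,\dots,v_h)/\sqrt h.$$

The *signature* of $S$ is the set $\{(\bar\pi_S(u),\varphi_S(u)):u\in\mathcal U\}$, where $\bar\pi_S$ rounds each coordinate of $\pi_S$ down to a multiple of $1/(2R)$. Only a constant number of signatures are possible.

**Trees.** For a code $u$, let $W(u)\subset(\mathbb R^L)^h$ consist of the $2h$ vectors with $\pm u$ in one block and zeros elsewhere. A tree node holds a nonempty family $X$ of targets and a center $y$. The root has $y=0$.

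At each node, greedily choose distinct *pivots* from $X$ subject to
$$\langle z(P)-y,\;z(P')-y\rangle\le\theta\qquad(P\ne P').$$
Stop when there are $M$ pivots or none can be added. The *child in direction $v$* has center $y+\theta v$ and holds
$$\{S\in X:\langle v,z(S)-y\rangle>\theta\}.$$
We create all nonempty children in the pivot directions $z(P)-y$ and in the directions of $W(u)$ for $u\in\mathcal U$.

> **Algorithm 1: Building a SUNDAE Index**
> 1. Project the targets and tabulate $f_S(u)$ for all $S$ and $u\in\mathcal U$.
> 2. Compute the anchors and signature of each target.
> 3. A *key* consists of a signature, codes $u_1,\dots,u_k$, and values $b_1,\dots,b_k\in\Gamma$. For each key, build a tree on the targets that have this signature and satisfy $\varphi_S(u_i)=b_i$ for all $i$.

> **Algorithm 2: Querying a SUNDAE Index**
> 1. Compute the codes of the query vectors.
> 2. Visit every tree whose key uses only query codes. Follow all pivot directions, and all directions in $W(u)$ for query codes $u$.
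> 3. Score the pivots of the visited nodes using the table and $A$. Return the best.

## 4 Theory

We first identify what the anchors can miss, and then determine when this affects the outer score. Proofs appear in Appendix A.

### 4.1 Inner Aggregation

**Definition 2.** Let $I$ be a finite set of pairs $i=(i_0,i_1)\in[-1,1]^2$. An *$(I,K,\varepsilon)$-sunflower* consists of

- a vector set $S$ of any size and dimension,
- *cores* $w_i$ in the unit ball, for $i\in I$, and
- orthonormal *petals* $e_{i,u,\beta}$, for $i\in I$, $u\in[K]$ and $\beta\in\{0,1\}$, orthogonal to all cores.

With $\lambda_i=\sqrt{1-\|w_i\|^2}$, we require
$$|f_S(w_i+\lambda_ie_{i,u,\beta})-i_\beta|\le\varepsilon\qquad\text{for all }i,u,\beta.$$
The set $I$ is *$\varepsilon$-free* if such a sunflower exists for every $K$.

**Lemma 1.** *For every $\varepsilon$ there is $R_0=R_0(\sigma,\varepsilon)$ such that, if $R\ge R_0$, then $I(S)$ is $\varepsilon'$-free with $\varepsilon'=2\varepsilon$, for every target $S$ and every code set.*

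**Lemma 2.** *Suppose $S$ and $S^\star$ have the same signature and $\|\pi_S(u)-\pi_{S^\star}(u)\|_\infty\le1/(2R)$ for a code $u$. Then $(\varphi_S(u),\varphi_{S^\star}(u))\in I(S^\star)$.*

Thus a constant number of anchors determines the inner score, apart from ambiguities that also occur in arbitrarily large sunflowers.

### 4.2 Outer Aggregation

A *pattern over $I$* is a pair $a,b\in[-1,1]^T$ with $(a_j,b_j)\in I$ for all $j$. Let $A_k(a,b)$ be the largest value of $A$ obtained from $a$ by replacing at most $k$ coordinates with the corresponding coordinates of $b$.

**Definition 3.** The *hard region* $\mathcal H=\mathcal H(\sigma,\mathcal A)$ consists of the pairs $(c,s)\in\mathbb R^2$ with the following property. For every $\varepsilon>0$ there is an $\varepsilon$-free set $I$ such that, for every $k$, some $A\in\mathcal A$ and some pattern over $I$ satisfy
$$A(b)\ge c-\varepsilon,\qquad A_k(a,b)\le s+\varepsilon.$$
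The *threshold* of the score is $\Delta^\star=\sup\{c-s:(c,s)\in\mathcal H\}$.

Decreasing $c$ or increasing $s$ preserves membership in $\mathcal H$. Also $\Delta^\star\ge0$, because the target $\{0\}$ makes $\{(\sigma(0),\sigma(0))\}$ $\varepsilon$-free for every $\varepsilon$.

The trees find a substitute for each target that works for all query vectors at once.

**Lemma 3.** *Every tree has depth at most $\theta^{-2}$. If Algorithm 2 visits a tree containing $S^\star$, then it collects a pivot $S$ from that tree with $\|\pi_S(u)-\pi_{S^\star}(u)\|_\infty\le1/(2R)$ for every query code $u$.*

**Theorem 1.** *Let $(c,s)\notin\mathcal H$. If $\varepsilon$ is sufficiently small, and then $R$ and $k$ are sufficiently large, SUNDAE solves $(c,s)$-search on every collection. These choices depend only on $\sigma,\mathcal A,c,s$.*

### 4.3 Runtime Analysis

An index is *$t$-local* if it assigns a list of targets to every $t$-tuple of vectors, and answers from the union of the lists of all $t$-tuples drawn from $Q$. The lists may be randomized and may depend arbitrarily on the collection. For example, retrieving neighbors of each query vector and reranking their sets is 1-local.

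**Theorem 2.** *For fixed $\varepsilon,R,k$ there is a constant $C$ such that SUNDAE has preprocessing time and space $O(d(Nmm_q)^C)$ and query time*
$$O\big(m_qd\log(Nmm_q)+m_q^C\big).$$
*It is $C$-local and scores $O(m_q^C)$ candidates.*

*For every $\delta\in(0,1)$, the same search problem can also be solved with preprocessing time and space $N^{1+\delta}\operatorname{poly}(m,m_q,d)$ and query time $N^{1-\delta/C}\operatorname{poly}(m,m_q,d)$.*

These upper bounds also cover similarities given by hash collision probabilities, as in [7], when a hash costs $O(d)$ time. Replace the projection by $L$ independent hashes, each followed by a random map to $\{\pm1/\sqrt L\}$. Hoeffding's inequality gives the required approximation, and there are $2^L$ codes.

### 4.4 Lower Bounds

The first lower bound needs no further assumption on the score and places no limit on space or preprocessing.

**Theorem 3.** *Let $(c,s)$ lie in the interior of $\mathcal H$, with $c>s$. For every $t$ and $\delta\in(0,1)$ there are arbitrarily large collections on which no $t$-local index with lists of length at most $N^{1-\delta}$ solves $(c,s)$-search.*

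For arbitrary algorithms we need sunflowers of polynomial size. The following condition supplies them.

**Definition 4.** A symmetric $\sigma$ is *polyhedral* if the following holds for every finite $G\subset[-1,1]$ and every $\varepsilon>0$. Describe inputs with entries in $G$ by their histograms in $\mathbb Z_{\ge0}^G\setminus\{0\}$. These histograms can be partitioned into finitely many cells, each defined by finitely many integer linear inequalities, so that $\sigma$ varies by at most $\varepsilon$ on each cell.

Order statistics of fixed rank, or of rank $\lceil\alpha n\rceil$ for rational $\alpha$, are polyhedral because linear comparisons of counts determine them. So is every continuous function of the normalized histogram, such as $\frac1n\sum_i\phi(y_i)$. Taking common refinements shows that continuous combinations of finitely many polyhedral aggregations are polyhedral.

**Lemma 4.** *Let $\sigma$ be polyhedral and let $I$ be nonempty and $\varepsilon$-free. For each $K$ there are vectors $q_{i,u}$, for $i\in I$ and $u\in[K]$, with the following property. For every $\beta:I\times[K]\to\{0,1\}$ there is a target $S_\beta$ with*
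$$|f_{S_\beta}(q_{i,u})-i_{\beta(i,u)}|\le3\varepsilon\qquad\text{for all }i,u.$$
*The vectors and each $S_\beta$ can be written down in time polynomial in $K$. The polynomial depends only on $\sigma,I,\varepsilon$, and all coordinates come from a fixed finite set of rationals.*

Definition 3 gives no control over the arity $T$ in terms of $k$. We therefore need a reduction in which $k$ is chosen before $T$.

**Lemma 5.** *For every $\gamma>0$ there is $k$ such that, for every $T$, there is $B$ with the following property. Let $n$ be a multiple of $B$ and let $U=\lfloor2^{\gamma n}\rfloor$. In time $O(U^2\operatorname{poly}(n))$ one can map $y\in\{0,1\}^n$ to $(u_1,\dots,u_T)\in[U]^T$, and $x\in\{0,1\}^n$ to at most $U$ tuples $(P_1,\dots,P_T)$ of subsets of $[U]$, so that:*

1. *If $\langle x,y\rangle=0$, some tuple has $u_j\in P_j$ for every $j$.*
2. *Otherwise, every tuple has $u_j\in P_j$ for at most $k$ indices $j$.*

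The *Orthogonal Vectors Hypothesis* (OVH) concerns two lists of $Z$ vectors in $\{0,1\}^{\kappa\log Z}$. It states that for every $\delta>0$ there is $\kappa$ such that no randomized $O(Z^{2-\delta})$-time algorithm detects an orthogonal pair between the lists. It follows from the randomized Strong Exponential Time Hypothesis [22]. We take it in the same machine model as the index.

**Theorem 4.** *Assume OVH. Let $\sigma$ be polyhedral, and let $(c,s)$ lie in the interior of $\mathcal H$, with $c>s$. For no $\delta>0$ can $(c,s)$-search be solved with polynomial preprocessing time and query time $N^{1-\delta}\operatorname{poly}(m,m_q,d)$.*

**Corollary 5.** *For constant $\Delta>\Delta^\star$, search with error $\Delta$ can be solved within the bounds of Theorem 2. For $0\le\Delta<\Delta^\star$, it obeys the lower bound of Theorem 3. It also obeys that of Theorem 4 if $\sigma$ is polyhedral and OVH holds.*

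## 5 Thresholds for Specific Scores

Define the *jump* of $\sigma$ by
$$J(\sigma)=\inf_{\varepsilon>0}\ \sup\{b-a:\{(a,b)\}\text{ is }\varepsilon\text{-free}\}.$$
Call $\sigma$ *robust* if for every $\varepsilon>0$ there is $\eta>0$ such that, in every arity, changing at most an $\eta$ fraction of the arguments changes $\sigma$ by at most $\varepsilon$.

**Theorem 6.**

1. *Always $\Delta^\star\le J(\sigma)$. Equality holds if $\mathcal A$ contains the means of all arities, or the minima of all arities.*
2. *If $\mathcal A$ consists of averages of the $t$ largest arguments, for bounded $t$, then $\Delta^\star=0$.*
3. *If $\sigma$ is robust, then $J(\sigma)=0$. For symmetric $\sigma$ the converse holds.*
4. *$J(\max)=1$ and $J(\operatorname{median})=4/(3\sqrt3)$, where the median of $n$ numbers is the $\lceil n/2\rceil$-th largest.*

| Inner aggregation | Outer aggregation | $\Delta^\star$ |
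|---|---|---|
| $\frac1n\sum_i\phi(y_i)$ | Any | $0$ |
| $\frac1\tau\log\left(\frac1n\sum_ie^{\tau y_i}\right)$, fixed $\tau>0$ | Any | $0$ |
| Average of the top $\alpha$ fraction, fixed $\alpha>0$ | Any | $0$ |
| Any | Maximum, or top-$t$ average for fixed $t$ | $0$ |
| Median | Mean or minimum | $4/(3\sqrt3)\approx0.770$ |
| Maximum | Mean or minimum | $1$ |

Here "Any" is subject to the assumptions of Section 1.1. After rescaling, the first row includes the averaging examples of [7]. For those scores, DESSERT's gap condition requires a factor of order $m$ between two weighted sums of maxima. SUNDAE needs only a constant additive gap in the actual score.

## 6 Discussion

Scores that look similar can have very different search complexity. With a mean outer aggregation, averaging the top one percent of similarities permits any constant error with query time logarithmic in $N$. Taking the single largest similarity permits no error below 1 in truly sublinear time, under OVH and with polynomial preprocessing. The median is also hard at small errors despite its resistance to outliers, because one vector can break a tie between two large groups.

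**Limitations.** These are worst-case results for constant accuracy, and we make no claim of practical speed. The constants are large. In general, Lemma 1 and Definition 3 give no effective bounds on $R$ and $k$. For robust $\sigma$, Appendix A.7 gives error $6\varepsilon$ with an exponent polynomial in $1/(\varepsilon\eta)$.

We do not decide the boundary of $\mathcal H$. For non-polyhedral $\sigma$, our lower bound covers only local indexes, and its target sets may be very large. Scores outside the form $A\circ\sigma$, such as optimal transport, are not covered.

## 7 Conclusion

For Lipschitz scores with a monotone outer aggregation, sunflowers determine the accuracy available to local indexes with truly sublinear lists. Under OVH, and for polyhedral inner aggregations, they determine it for all truly sublinear indexes with polynomial preprocessing. In both settings SUNDAE approaches the best possible accuracy while scoring a number of candidates independent of the collection size. Finding small exponents for the scores with threshold zero is a natural next problem.

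## Appendix A: Proofs of Main Results

We use three facts throughout. The function $f_S$ is 1-Lipschitz in the Euclidean norm. It ignores components orthogonal to $S$. It is unchanged when one orthogonal map is applied to both its argument and $S$.

### A.1 Proof of Lemma 1

We claim that if $I\subseteq\Gamma^2$, and for every $R$ some set $S_R$ has $R$-chains of all types in $I$, then $I$ is $2\varepsilon$-free.

The claim implies the lemma. Each of the finitely many $I$ that are not $2\varepsilon$-free fails the hypothesis at some length. It then fails at all greater lengths, because an $R'$-chain begins with an $R$-chain when $R'\ge R$. Take $R_0$ to be the largest of these finitely many lengths.

*Limit vectors.* Pass to a subsequence of $R$ along which the inner product of each two chain vectors with fixed indices converges. The limits form a positive semidefinite kernel. They are therefore realized by vectors $p_{i,t}^\beta$, for $i\in I$ and $t\in\mathbb N$, in the unit ball of a Hilbert space. These satisfy
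$$\langle p_{i,t}^0-p_{i,t}^1,\;p_{i,r}^\beta\rangle=0\qquad(r<t).$$
Pass to a subsequence of $t$ along which each $p_{i,t}^\beta$ converges weakly, say to $w_i^\beta$. Letting $t\to\infty$ and then $r\to\infty$ shows that $w_i^0-w_i^1$ is orthogonal to both $w_i^0$ and $w_i^1$. Hence $w_i^0=w_i^1=:w_i$.

*Selecting petals.* Fix $K$ and $\xi>0$. Select $K$ vectors for each $(i,\beta)$, one at a time and with increasing indices $t$. By weak convergence, each new vector of type $i$ can be chosen so that its inner products with all cores and all earlier selections are within $\xi$ of those of $w_i$. Any two selections, of types $i$ and $i'$, then have inner product within $2\xi$ of $\langle w_i,w_{i'}\rangle$.

For a large $R$ in our subsequence, the corresponding chain vectors of $S_R$ satisfy the same bound with $3\xi$. Pad each to unit length using its own new coordinate, which does not change its inner score. Their Gram matrix is now entrywise within $3\xi$ of that of an exact configuration $w_i+\lambda_ie_{i,u,\beta}$, with orthonormal petals orthogonal to the cores.

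*Making the configuration exact.* The number of vectors is fixed. Polar decomposition and continuity of the matrix square root show that, for small $\xi$, an isometric copy of the exact configuration lies within $\varepsilon$ of the padded vectors. After adding zero coordinates, this linear isometry extends to the cores and petals.

Rounding to $\Gamma$ costs at most $\varepsilon$, and moving to the exact configuration costs at most another $\varepsilon$. We obtain an $(I,K,2\varepsilon)$-sunflower. ∎

### A.2 Proofs of Lemmas 2 and 3

**Lemma 2.** Since the signatures agree, there is a code $u'$ with $\bar\pi_{S^\star}(u')=\bar\pi_S(u)$ and $\varphi_{S^\star}(u')=\varphi_S(u)$. Hence $|\langle u'-u,v\rangle|\le1/R$ for every anchor $v$ of $S^\star$.

If the chain of $S^\star$ of type $(\varphi_S(u),\varphi_{S^\star}(u))$ had fewer than $R$ pairs, then $(u',u)$ would extend it. This contradicts the greedy construction. ∎

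**Lemma 3.** If $\|v\|\le1$ and $S$ lies in the child in direction $v$, then
$$\|z(S)-y-\theta v\|^2\le\|z(S)-y\|^2-\theta^2.$$
By induction, every target at depth $\ell$ has squared distance at most $1-\ell\theta^2$ from the center, and all directions have norm at most 1. This proves the depth bound.

Let $W$ be the union of the sets $W(u)$ over query codes. Consider a deepest visited node containing $S^\star$. If $S^\star$ is a pivot there, we are done.

Otherwise, $S^\star$ lies in no pivot child, so it could have been added as a pivot. The node must therefore have $M$ pivots. Since $S^\star$ lies in no child with direction in $W=-W$, we also have
$$|\langle v,z(S^\star)-y\rangle|\le\theta\qquad(v\in W).$$

Fix $v\in W$, and suppose that $r\ge1$ pivots satisfy $\langle v,z(P)-y\rangle>\sqrt{2\theta}$. Summing over these pivots gives
$$2\theta r^2<\Big\|\sum_P(z(P)-y)\Big\|^2\le r+\theta r^2,$$
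so $r<1/\theta$. Fewer than $|W|/\theta\le M$ pivots are excluded in this way. A remaining pivot $S$ satisfies
$$|\langle v,z(S)-z(S^\star)\rangle|\le\sqrt{2\theta}+\theta\le3\sqrt\theta=\frac1{2R\sqrt h}\qquad(v\in W).$$
Multiplying by $\sqrt h$ proves the lemma. ∎

### A.3 Proofs of Theorems 1 and 2

**Theorem 1.** Since $(c,s)\notin\mathcal H$, there is $\varepsilon_0>0$ with the following property. Every $\varepsilon_0$-free $I$ has a number $k(I)$ such that, for all $k\ge k(I)$, all $A\in\mathcal A$ and all patterns over $I$,
$$A(b)\ge c-\varepsilon_0\quad\Longrightarrow\quad A_k(a,b)>s+\varepsilon_0.\tag{1}$$
Take $\varepsilon\le\varepsilon_0/2$ and $R\ge R_0(\sigma,\varepsilon)$. Take $k\ge k(I)$ for each of the finitely many $2\varepsilon$-free sets $I\subseteq\Gamma^2$.

Condition on the projection changing all scores by at most $\varepsilon$. Let $S^\star$ have original score at least $c$, and let $u_1,\dots,u_T$ be the query codes. Put
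$$b_j=\varphi_{S^\star}(u_j),\qquad a_j=\min\{a:(a,b_j)\in I(S^\star)\}.$$
The minimum exists by Lemma 2 with $S=S^\star$.

We have $A(b)\ge c-2\varepsilon$, and $I(S^\star)$ is $2\varepsilon$-free by Lemma 1. By (1), there is a set $E$ of at most $k$ positions such that replacing $a_j$ by $b_j$ on $E$ gives a value above $s+\varepsilon_0$.

Some visited tree contains $S^\star$ and has a key that includes all $u_j$ with $j\in E$. Let $S$ be the pivot that Lemma 3 supplies in this tree. The key gives $\varphi_S(u_j)=b_j$ for $j\in E$, and Lemma 2 gives $\varphi_S(u_j)\ge a_j$ for every $j$.

Since $f_S\ge\varphi_S$ and $A$ is monotone, $S$ has projected score above $s+\varepsilon_0$. So does the returned target, and its original score therefore exceeds $s$. ∎

**Theorem 2.** Anchors and signatures are computed by enumerating pairs of codes. There are $O(|\mathcal U|^k)$ keys. Each tree has constant depth and degree at most $2h|\mathcal U|+M$. This gives the preprocessing bound.

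Computing the query codes and locating them in a trie takes $O(m_qdL)$ time. A query visits $O(m_q^k)$ trees. At each visited node it follows $O(m_q)$ pointers and scores $O(m_q)$ pivots from the table. This gives the query bound.

Reaching a node uses at most $k+\theta^{-2}$ query vectors. Assign to each tuple of that length the pivots reachable using only its vectors. These lists witness locality.

For the last claim, split the collection into blocks of about $N^{\delta/C}$ targets and index each block. Query every block, score its answer exactly, and return the best. Only the block containing the optimal target needs to succeed. ∎

### A.4 Proof of Lemma 4

Let $r=|I|$. In any sunflower, identify a subspace containing the cores and orthogonal to the petals with $\mathbb R^r$, adding zero coordinates if needed. Choose $\xi$ with $1/\xi\in\mathbb N$ and $2\xi(\sqrt r+1)\le\varepsilon$.

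*Rounding.* Round the following toward zero to multiples of $\xi$:

- the coordinates of $w_i$ and the number $\lambda_i$, giving $\tilde w_i$ and $\tilde\lambda_i$;
- the projection of each target vector $x$ onto $\mathbb R^r$, giving its *class* $\tau$;
- each petal coordinate $\langle x,e\rangle$, giving its *deviation* $\rho$ at $e$.

Then $\|\tau\|^2+\rho^2\le1$ and $\|\tilde w_i\|^2+\tilde\lambda_i^2\le1$. The rounded similarity $\langle\tilde w_i,\tau\rangle+\tilde\lambda_i\rho$ is within $\varepsilon$ of the original one and lies in $G=\xi^2\mathbb Z\cap[-1,1]$. Fix a partition from Definition 4 for $G$ and $\varepsilon$.

*Light petals.* Let $n_\tau$ count the target vectors of class $\tau$. Call a petal *light* if, for every $\tau$, at most $n_\tau/(2rK)$ vectors of that class have nonzero deviation there.

By Bessel's inequality, each vector deviates at no more than $\xi^{-2}$ petals. Each class therefore disqualifies at most $2rK\xi^{-2}$ petals. There are constantly many classes, so a sufficiently large sunflower has a light petal for every $(i,\beta)$. Choose one for each.

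Let $n_{\tau,\rho}^{i,\beta}$ count the vectors of class $\tau$ with deviation $\rho\ne0$ at the chosen petal. We include these variables only when $\|\tau\|^2+\rho^2\le1$. They satisfy
$$\sum_\tau n_\tau\ge1,\qquad K\sum_{i,\beta,\rho}n_{\tau,\rho}^{i,\beta}\le n_\tau\quad\text{for all }\tau.\tag{2}$$
The histogram $H^{i,\beta}$ of rounded similarities at the chosen petal is an integer linear function of these counts. It lies in a cell throughout which $\sigma$ is within $3\varepsilon$ of $i_\beta$.

*A small solution.* There are finitely many choices of the $\tilde w_i$, the $\tilde\lambda_i$ and these cells. One choice is feasible for arbitrarily large $K$, and hence for all $K$. Fix it. Together with (2), the cell conditions form an integer program with constantly many variables and constraints, and with coefficients $O(K)$.

We use Papadimitriou's bound [18]. If $p$ linear equations in $n$ nonnegative integer variables are solvable, and all coefficients and right sides are integers of magnitude at most $a$, then some solution has entries at most $n(pa)^{2p+1}$. After adding slack variables, our program therefore has a solution with entries polynomial in $K$. Exhaustive search finds it in polynomial time.

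*Construction.* Take orthonormal vectors $e_{i,u}$ orthogonal to $\mathbb R^r$, and put $q_{i,u}=\tilde w_i+\tilde\lambda_ie_{i,u}$. To build $S_\beta$, start with $n_\tau$ copies of each $\tau$. For every $i,u,\tau,\rho$, add $\rho e_{i,u}$ to $n_{\tau,\rho}^{i,\beta(i,u)}$ copies of $\tau$ that have not yet been modified.

There are enough copies by (2), and all vectors stay in the unit ball. The similarities of $q_{i,u}$ with $S_\beta$ have exactly the histogram $H^{i,\beta(i,u)}$ of our solution. ∎

### A.5 Proof of Lemma 5

Choose a prime $p\ge17$ with $24\log_2p\le\gamma(p-1)$. Put $\rho=\min\{1/2,\gamma/(48\log_2p)\}$, and choose $k$ with $(1-\rho)^k<1/2$. These choices do not involve $T$.

*Codes.* Over $\mathbb F_{p^2}$ there is a sequence of curves of genus $\ell\to\infty$ with $(p-1-o(1))\ell$ rational points [9, 21]. For large $\ell$, choose $12\ell$ of these points and one further point $P$. Let $\mathcal C$ and $\mathcal C'$ be the evaluation codes, on the $12\ell$ points, of the Riemann–Roch spaces of $3\ell P$ and $6\ell P$.

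The coordinatewise product of two words of $\mathcal C$ lies in $\mathcal C'$. Distinct words of $\mathcal C'$ agree in at most $6\ell$ positions. By Riemann–Roch, $\mathcal C$ has dimension $2\ell+1$, and its words vanishing on the first $\ell$ positions form a space of dimension $\ell+1$. Hence there is an encoding $E:\mathbb F_{p^2}^\ell\to\mathcal C$ whose first $\ell$ symbols are its input.

*Tests.* Choose sets $Y_1,\dots,Y_T\subseteq[12\ell]$ of size at most $24\rho\ell$ such that any $k$ of them cover more than $6\ell$ positions. To see that they exist, put each position in each set independently with probability $\rho$. For fixed $T$, all requirements hold with probability tending to 1 as $\ell\to\infty$.

Fix such an $\ell$ and put $B=(p-1)\ell$. All these objects have size independent of $n$.

*The maps.* Split $x$ and $y$ into blocks of length $B$. Split each block into pieces $x^1,\dots,x^{p-1}$ and $y^1,\dots,y^{p-1}$ of length $\ell$. For that block define
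$$\mu^\star=\sum_{t=1}^{p-1}E(x^t)*E(y^t)\in\mathcal C',$$
where $*$ is the coordinatewise product. Its first $\ell$ symbols are integer counts smaller than $p$. They all vanish exactly when the two blocks are orthogonal.

The symbol $u_j$ lists the restrictions of all $E(y^t)$ to $Y_j$, over all blocks. This uses at most $48\rho n\log_2p\le\gamma n$ bits.

A *certificate* specifies, for each block, a word $\mu\in\mathcal C'$ vanishing on the first $\ell$ positions. It uses at most $24n\log_2p/(p-1)\le\gamma n$ bits.

Each certificate gives one tuple for $x$. Given $x$, the symbol $u_j$ determines $\mu^\star$ on $Y_j$ in every block. Let $P_j$ contain the symbols for which these values all agree with the certificate. Enumerating certificates and symbols takes the stated time.

If $\langle x,y\rangle=0$, the words $\mu^\star$ form a certificate that passes every test. Otherwise, each certificate has $\mu\ne\mu^\star$ in some block. Every passing test has $Y_j$ inside the agreement set of these two words, which has at most $6\ell$ elements. Thus fewer than $k$ tests pass. ∎

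### A.6 Proofs of Theorems 3 and 4 and Corollary 5

For both theorems, choose $\varepsilon>0$ with $(c+4\varepsilon,s-4\varepsilon)\in\mathcal H$, and fix an $\varepsilon$-free $I$ from Definition 3. For each $k$ we obtain $A\in\mathcal A$, of some arity $T$, and a pattern over $I$ with
$$A(b)\ge c+3\varepsilon,\qquad A_k(a,b)\le s-3\varepsilon.$$
Since $c>s$, we have $T>k$.

Suppose we have vectors and targets as in Lemma 4, with $K=TU$. Assign a different vector $q_{j,u}$ of type $(a_j,b_j)$ to each $(j,u)\in[T]\times[U]$. Represent $(u_1,\dots,u_T)$ by the query $(q_{j,u_j})_j$. Represent $(P_1,\dots,P_T)$ by the target whose bit at $q_{j,u}$ is 1 exactly when $u\in P_j$. Since $A$ is Lipschitz,
$$\begin{aligned}F&\ge c&&\text{if }u_j\in P_j\text{ for all }j,\\ F&\le s&&\text{if }u_j\in P_j\text{ for at most }k\text{ indices }j.\end{aligned}\tag{3}$$

**Theorem 3.** Here no size bound is needed, so we obtain the vectors and targets directly from a sunflower, without the polyhedral assumption. Put $q_{i,u}=w_i+\lambda_ie_{i,u,0}$. To form $S_\beta$, apply to $S$ the orthogonal map that swaps $e_{i,u,0}$ and $e_{i,u,1}$ whenever $\beta(i,u)=1$ and fixes the orthogonal complement of the swapped petals. Thus (3) is available.

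Choose $k+1>t/\delta$ and a large prime $U>T$. For each polynomial $g$ of degree at most $k$ over $\mathbb F_U$, include the target with $P_j=\{g(j)\}$. Then $N=U^{k+1}$.

Query with $(g(1),\dots,g(T))$ for a uniformly random $g$. Distinct polynomials agree in at most $k$ positions, so by (3) the target of $g$ is the only valid answer.

Fix the lists. Conditional on the values at any $t$ positions, $g$ is uniform among at least $U^{k+1-t}$ polynomials. A union bound over tuples of positions bounds the success probability by
$$T^tN^{1-\delta}/U^{k+1-t}=T^tN^{t/(k+1)-\delta}.$$
This tends to zero as $U\to\infty$. Averaging over the randomness of the lists gives a query that succeeds with probability below $2/3$. ∎

**Theorem 4.** Suppose an index has preprocessing time $O((Nmm_qd)^C)$ and query time $O(N^{1-\delta}(mm_qd)^C)$, with $C\ge1$ and $\delta\le1$. Put $\alpha=1/(2C)$.

Consider an Orthogonal Vectors instance with $Z$ vectors per list in dimension $\kappa\log Z$. For a small $\gamma>0$, take $k$ from Lemma 5. Then choose $A$ and the pattern as above, which fixes $T$. Pad the dimension with zeros to a multiple of $B$, so that $U=O(Z^{\gamma\kappa})$.

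Split the first list into groups of about $Z^\alpha$ vectors. Using Lemmas 5 and 4, turn each vector into at most $U$ targets, and index each group. Turn each $y$ in the second list into a query and submit it to every group, stopping at the stated time bound. For every returned target, test directly whether its source vector is orthogonal to $y$.

This procedure never reports a false pair. If a group contains a vector orthogonal to $y$, then by (3) it contains a target of score at least $c$. With probability at least $2/3$, the returned target has score above $s$. By (3) and Lemma 5, its source is orthogonal to $y$.

The set sizes, the dimension and the construction time per vector are $Z^{O(\gamma\kappa)}$. The constant in this exponent does not depend on $\gamma$, $\kappa$ or $T$, because $I$ was fixed first. The total time is
$$O\Big(Z^{1-\alpha}\big(Z^{\alpha C}+Z\cdot Z^{\alpha(1-\delta)}\big)Z^{O(\gamma\kappa)}\Big)=O\big(Z^{2-\alpha\delta+O(\gamma\kappa)}\big).$$
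For each $\kappa$, a sufficiently small $\gamma$ makes this $O(Z^{2-\alpha\delta/2})$, contradicting OVH. ∎

**Corollary 5.** Let $\Delta^\star<\Delta'<\Delta$. Take a finite grid in $[-1,1]$ that includes both endpoints and has spacing at most $\Delta-\Delta'$. For each grid point $c$, we have $(c,c-\Delta')\notin\mathcal H$. One choice of $\varepsilon,R,k$ serves all these pairs in Theorem 1. Applying the theorem at the largest grid point not exceeding the optimum gives error at most $\Delta$.

If $0\le\Delta<\Delta^\star$, then $\mathcal H$ has an interior point with $c-s>\Delta$. Search with error $\Delta$ solves $(c,s)$-search for this pair. ∎

### A.7 Proof of Theorem 6

In a sunflower for a single pair, we write $w$ for the core and $e_{u,\beta}$ for the petals. We say that $x$ *deviates* at $e$ if $|\langle x,e\rangle|>\varepsilon$. Each target vector deviates at no more than $\varepsilon^{-2}$ petals.

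**Parts 1 and 2.** Every singleton of an $\varepsilon$-free set is $\varepsilon$-free. Monotonicity and the Lipschitz property give
$$A(b)-A_k(a,b)\le A(b)-A(a)\le\max_j(b_j-a_j)_+.$$
Hence $\Delta^\star\le J(\sigma)$.

By compactness, some pair with $b-a=J(\sigma)$ is $\varepsilon$-free for every $\varepsilon$. Repeat it in $T$ positions. For the mean or the minimum, and $T>k$, the value on the upper pattern is $b$, while $A_k\le a+2k/T$. Taking $T$ large shows $(b,a)\in\mathcal H$.

For a top-$t$ average and $k\ge t$, replacing the $t$ positions where $b$ is largest gives $A_k(a,b)\ge A(b)$. Hence $\Delta^\star=0$.

**Part 3: robust implies zero jump.** For each $\beta$, some petal $e_{u,\beta}$ has at most a $1/(K\varepsilon^2)$ fraction of the target vectors deviating. The similarity lists at these two petals differ by at most $2\varepsilon$ outside a $2/(K\varepsilon^2)$ fraction of coordinates. For large $K$, robustness gives $|b-a|\le5\varepsilon$. Thus $J(\sigma)=0$.

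The same argument gives explicit parameters. The differences $p_t^0-p_t^1$ in an $R$-chain have a Gram matrix with diagonal at most 4 and other entries of magnitude at most $2/R$. Its norm is at most 6. For some $t$, therefore, at most a $6/(R\varepsilon^2)$ fraction of the target vectors have $|\langle p_t^0-p_t^1,x\rangle|>\varepsilon$.

With $R=\lceil6/(\eta\varepsilon^2)\rceil$, every type in $I(S)$ has $|a-b|\le3\varepsilon$. Lemmas 2 and 3 then give error at most $6\varepsilon$ with $k=1$, including rounding and projection. The tree depth is polynomial in $1/(\varepsilon\eta)$.

**Part 3: the converse.** Let $\sigma$ be symmetric and not robust. There is $\varepsilon_0>0$ such that, for every $\eta$, some $y,y'\in[-1,1]^n$ differ in $r\le\eta n$ coordinates and satisfy $|\sigma(y)-\sigma(y')|\ge\varepsilon_0$.

Choose $\xi\le\varepsilon_0/4$ with $1/\xi\in\mathbb N$. Round both inputs to the $\ell$ *levels* $\xi\mathbb Z\cap[-1+\xi,1-\xi]$. Their scores still differ by at least $\varepsilon_0/2$.

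Fix $K\ge2$. A *move* shifts at most a $1/K$ fraction of the coordinates at each level to adjacent levels.

Every move $z\to z'$ gives an exact sunflower with $K$ petals for each of the values $\sigma(z)$ and $\sigma(z')$. To see this, take $w=\sqrt{1-\xi}\,e_0$ for a unit vector $e_0$, and represent a coordinate of value $v$ by $ve_0/\sqrt{1-\xi}$. For each $u\in[K]$, copy the move on a separate group of vectors by adding $\pm\sqrt\xi\,e_{u,1}$. The fraction bound allows these groups to be disjoint, and all squared norms are at most $(1-\xi)+\xi=1$. The similarities at $e_{u,0}$ are $z$, and those at $e_{u,1}$ are a permutation of $z'$.

We now connect $y$ to $y'$ by at most $3\ell$ moves or reversed moves. Put $n_i=(2K)^{\ell+1-i}r$. For small $\eta$, some level $v_0$ contains at least $n_0$ of the $n-r$ common coordinates.

In step $i=1,\dots,\ell-1$, shift $n_i$ common coordinates from $v_0\pm(i-1)\xi$ to $v_0\pm i\xi$, in each direction where that level exists. Each step is a move, because $2n_i=n_{i-1}/K$. Afterwards every level holds at least $Kr$ common coordinates.

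Perform these steps on both $y$ and $y'$. At most $\ell$ further moves take the remaining $r$ coordinates from their values in $y$ to their values in $y'$. This gives the required path.

Some move on this path changes $\sigma$ by at least $\varepsilon_0/(6\ell)$, a bound independent of $K$. The two petal families can be exchanged, so we may order its values as $a<b$. A limit point of these pairs as $K\to\infty$ is $\varepsilon$-free for every $\varepsilon$. Hence $J(\sigma)>0$.

**Part 4: the maximum.** The core $0$ and the target $\{e_{u,1}:u\in[K]\}$ realize the pair $(0,1)$.

Conversely, take an $(\{(a,b)\},K,\varepsilon)$-sunflower with $K>\varepsilon^{-2}$. Let $x$ attain the maximum at $e_{1,1}$, so that $\langle w,x\rangle\ge b-\varepsilon-1$. This vector does not deviate at some $e_{u,0}$, so $a+\varepsilon\ge\langle w,x\rangle-\varepsilon$. Thus $b-a\le1+3\varepsilon$.

**Part 4: the median.** For the lower bound, take $w=e_0/\sqrt3$ for a unit vector $e_0$. The target consists of $K$ copies of $e_0$, one copy of $-e_0/3$, and the $K$ vectors
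$$-\tfrac13e_0+\tfrac{\sqrt8}{3}e_{u,1}.$$
At each $e_{u,0}$ the median is $-1/(3\sqrt3)$. At each $e_{u,1}$, one more similarity rises to $1/\sqrt3$, and this becomes the median. The difference is $4/(3\sqrt3)$.

For the upper bound, take an $(\{(a,b)\},K,\varepsilon)$-sunflower with $n$ target vectors and $K>12\varepsilon^{-2}$. Put $a'=a+2\varepsilon$, $b'=b-2\varepsilon$ and $g=b'-a'$. We may assume $g>0$. Call $x$ *low* if $\langle w,x\rangle\le a'$, *high* if $\langle w,x\rangle\ge b'$, and *middle* otherwise.

For each class, at most $4\varepsilon^{-2}$ petals have more than a quarter of the class deviating. We can therefore choose one petal for each $\beta$ at which at most a quarter of every class deviates.

Let $X_1$ be the target vectors with similarity at least $b-\varepsilon$ at the chosen 1-petal. Let $X_0$ be those with similarity at most $a+\varepsilon$ at the chosen 0-petal. By the definition of the median,
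$$|X_0|,|X_1|\ge n/2,\qquad |X_0|+|X_1|\ge n+1.$$
Nondeviating members of $X_1$ are high, and nondeviating members of $X_0$ are low. Both classes are thus nonempty. Consequently $\omega=\|w\|$ satisfies $\omega>0$, $\omega\ge b'$ and $\omega\ge-a'$.

Each of $X_0$ and $X_1$ contains at most a quarter of the middle class. Since their sizes sum to more than $n$, either $X_1$ contains a low vector or $X_0$ contains a high vector. Negating that vector and replacing $(a',b')$ by $(-b',-a')$ turns the second case into the first.

We therefore have a vector whose core similarity is $v\le a'\le\omega-g$ and whose similarity rises by at least $g$ at one petal. Because its norm is at most 1,
$$g^2\le(1-\omega^2)(1-v^2/\omega^2).$$
If $\omega\ge g$, this gives $g\le1/\sqrt2<4/(3\sqrt3)$. Otherwise $v^2\ge(g-\omega)^2$, and substitution gives
$$g\le2\omega(1-\omega^2)\le\frac4{3\sqrt3}.$$
Since $b-a=g+4\varepsilon$, letting $\varepsilon\to0$ completes the proof. ∎
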